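# CONVERGENCE IN PROBABILITY TO AN UNSTABLE ROOT FOR THE ROBBINS–MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

We study the process $x_{n+1}=x_n-a_n[m_n(x_n)+\xi_n]$ in $\mathbb R^d$. The errors are independent, have densities, and satisfy the Kushner–Clark condition. The functions $m_n$ have uniformly bounded derivatives and agree near a hyperbolic root with a given smooth $m$. We show that they can be chosen so that $x_n$ converges to the root in probability if and only if the Jacobian of $m$ there has nonnegative trace. The root may thus have $d-1$ unstable directions, although one is enough to rule out almost sure convergence. In the plane we also give examples in which $m_n$ does not depend on $n$.

## 1. Introduction

To locate a zero of a function which can be observed only with error, Robbins and Monro [13] used the recursion

$$x_{n+1}=x_n-a_ny_n,\tag{1}$$

where $y_n$ is an observation made at $x_n$. Goodsell and Hanson [7] studied the scalar recursion under first moment conditions, with a regression function $m_n$ that may change from step to step. Their Theorem 2 proposes a principle: if $x_n$ converges to the root in probability, then hypotheses near the root alone should give almost sure convergence. (As printed, that theorem needs a further hypothesis; see Section 5.)

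On the line, a root with nonzero derivative either attracts or repels. In higher dimensions it may be a saddle. The theorems of Pemantle [10] and his successors say that a sufficiently noisy process converges to a saddle with probability zero. They do not say that $x_n$ is unlikely to be near the saddle at a given large time, which is what matters to someone who stops the procedure and reports $x_n$.

We decide the principle for every hyperbolic root in every dimension, for additive errors with densities and uniformly Lipschitz regression functions. Almost sure convergence is governed by the individual eigenvalues of the Jacobian. The possibility of convergence in probability is governed by their sum.

The results are stated in Section 2 and related to earlier work in Section 3. They are proved in Section 4. Section 5 examines the hypotheses.

## 2. The model and the results

The root will be $0$. Let $m_n:\mathbb R^d\to\mathbb R^d$ and

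$$x_{n+1}=x_n-a_n[m_n(x_n)+\xi_n].\tag{2}$$

Put $t_n=a_1+\dots+a_{n-1}$. The letters $C$ and $c$ stand for positive constants that may change from line to line. We assume that

(3a) $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$;

(3b) $x_1,\xi_1,\xi_2,\dots$ are independent, and each $\xi_n$ has a density.

Our only restriction on the size of the errors is the Kushner–Clark condition

$$\Delta_N=\sup\Big\{\Big|\sum_{k=n}^{l}a_k\xi_k\Big| : N\le n\le l,\ t_l\le t_n+1\Big\}\to0\quad\text{almost surely.}\tag{4}$$

The behavior near the root is prescribed by a function $m$ such that

(5) $m$ is $C^\infty$ near $0$, $m(0)=0$, and $A=Dm(0)$ has no eigenvalue on the imaginary axis.

The root is *stable* if every eigenvalue of $A$ has positive real part, and *unstable* otherwise. A sequence $m_n$ is *admissible* if

(6a) every $m_n$ equals $m$ on one fixed neighborhood of $0$;

(6b) every $m_n$ is $C^1$, and $\sup_{n,x}|Dm_n(x)|<\infty$.

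**THEOREM 1.** *Assume (3), (4) and (5). Suppose that the root is unstable and $\operatorname{tr}A\ge0$. Then there is an admissible sequence $m_n$, depending on $m$, the steps and the laws of the errors, such that for every choice of $x_1$,*

$$x_n\to0\ \text{ in probability},\qquad P\{x_n\to0\}=0.$$

*The $m_n$ can be taken $C^\infty$, with values and derivatives of each order bounded uniformly in $n$ and $x$.*

For example, $A$ may be $\operatorname{diag}(d,-1,\dots,-1)$. The converse uses no moment assumption and does not require the iterates to be bounded.

**THEOREM 2.** *Assume (3) and (6b). Let $b>0$ and $M\ge0$. Suppose that for all $n$ we have $\operatorname{div}m_n\le M$ everywhere and $\operatorname{div}m_n\le-b$ on a Borel set $V$ of finite volume. Then almost surely*

$$\limsup_{n\to\infty}\frac1{t_n}\sum_{k<n}a_kI_{\{x_k\in V\}}\le\frac{M}{M+b}.\tag{7}$$

**COROLLARY.** *Assume (3), (4) and (5).*

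(i) *If the root is stable, then under (6a) convergence to $0$ in probability implies almost sure convergence.*

(ii) *If the root is unstable and $\operatorname{tr}A\ge0$, that implication fails for some admissible sequence.*

(iii) *If $\operatorname{tr}A<0$, no admissible sequence gives convergence to $0$ in probability, even conditionally on an event of positive probability.*

*In particular, some admissible sequence gives convergence to $0$ in probability if and only if $\operatorname{tr}A\ge0$.*

PROOF. In (i), $\liminf|x_n|=0$ almost surely, and Lemma 1 below applies to the constant solution $0$. Part (ii) is Theorem 1. For (iii), let $V$ be a small ball about $0$. Convergence in probability on an event would make the averages in (7) tend to one in mean on that event.

For the last assertion it remains to treat a stable root. Choose an inner product with $\langle Ax,x\rangle\ge c|x|^2$, and use a cutoff to join $m$ to $x/\sqrt{1+|x|^2}$ outside a small ball. The norm decreases strictly along the resulting flow, and estimate (10) below gives $x_n\to0$ almost surely. ∎

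The phenomenon also occurs with a single regression function.

**THEOREM 3.** *Let $d=2$ and $0<\lambda<\mu$. There are a smooth bounded Lipschitz $m$, with $m(0)=0$ and $Dm(0)=\operatorname{diag}(-\lambda,\mu)$, and an $\alpha_0>0$ with the following property. Let $m_n=m$ and $a_n=\alpha/n$, where $0<\alpha<\alpha_0$. Let the errors be i.i.d. and independent of $x_1$, with mean zero, finite variance and a bounded density. Then $x_n\to0$ in probability, but $P\{x_n\to0\}=0$.*

## 3. The assumptions and their relation to earlier work

Condition (4) is due to Kushner and Clark [8], and part (i) of the Corollary is essentially their result. The condition holds for centered errors with bounded variances if $\sum a_n^2<\infty$.

It also holds for centered i.i.d. errors with only a first moment, if the steps satisfy the condition $\#\{n:a_n\ge a\}\le C/a$ of [7]. To see this, put $\xi_n'=\xi_nI_{\{|\xi_n|\le1/a_n\}}$. By Lemma 1 of [7], $\xi_n'=\xi_n$ eventually and $\sum a_n^2E|\xi_n'|^2<\infty$. Hence $\sum a_n(\xi_n'-E\xi_n')$ converges, and (4) follows because $E\xi_n'\to0$. Our errors are less general than those of [7] in that their laws do not depend on $x_n$.

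Nonconvergence to unstable roots is treated by Pemantle [10], Brandière and Duflo [4], Benaïm [2], Raimond and Tarrès [12], and Qiu, Ma, Milzarek and Zhang [11]. All of these results concern limits of sample paths. Theorem 1 shows that local instability and nondegenerate noise cannot exclude convergence in probability when $\operatorname{tr}A\ge0$. Theorem 2 shows that they do exclude it when $\operatorname{tr}A<0$.

The closest work known to us is that of Fort and Pagès [5] on stationary laws of algorithms with a constant step. They let the step tend to zero and show that the limit laws do not charge certain repulsive sets, or saddles of pseudogradient algorithms. They also give examples of concentration at a saddle. Ziyin, Li, Galanti and Ueda [15] study convergence in probability to saddles at which the noise vanishes.

It is classical that an orbit attracted to a saddle loop spends most of its time near the saddles; see Gaunersdorfer [6]. Theorem 3 uses such a loop, together with the shadowing method described in [2]. A statement about time averages is not enough, however. One must also show that the excursions of different sample paths do not occur together.

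Two further ideas are borrowed. The volume argument for Theorem 2 is a pathwise relative of Ruelle's inequality for entropy production [14]. The use of rotations to share contraction among all directions underlies the trace criteria for stabilization of Meerkov [9] and of Arnold, Crauel and Wihstutz [1]. A related device appears in Bonatti, Díaz and Pujals [3]. In [1] and [9] the system is changed at the equilibrium, which becomes stable. Here nothing is changed near the root, and almost every path leaves a fixed neighborhood of it infinitely often.

## 4. Proofs

We work in continuous time. A *field* is a Borel function $H(t,x)$, smooth in $x$, which is bounded together with its first two $x$-derivatives. It defines regression functions by

$$m_n(x)=-\frac1{a_n}\int_{t_n}^{t_{n+1}}H(t,x)\,dt.\tag{8}$$

For $t_n\le t<t_{n+1}$ put $x(t)=x_n$ and $\Delta(t)=\Delta_n+\sup_{k\ge n}a_k$. Then $\Delta(t)\downarrow0$ almost surely, and $\Delta$ does not depend on the field. By (2),

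$$\Big|x(t')-x(t)-\int_t^{t'}H(s,x(s))\,ds\Big|\le C\Delta(t),\qquad t\le t'\le t+1.\tag{9}$$

If $y$ solves $\dot y=H(s,y)$ with $y(t)=x(t)$, Gronwall's inequality gives

$$\sup_{t\le s\le t+S}|x(s)-y(s)|\le C_S\,\Delta(t).\tag{10}$$

In (10) we may replace $H$ by any field that agrees with it at the points $(s,x(s))$ concerned. Also, if two fields agree along one of their processes before time $\tau$, the two processes agree up to and including $\tau$.

Call a periodic solution of a periodic field *attracting* if the derivative of the period map there has spectral radius less than one. This includes linearly stable equilibria.

**LEMMA 1.** *Let $z$ be an attracting solution of a periodic field. For every $\varepsilon>0$ there is a $\sigma>0$ with the following property. If $|x(t)-z(t)|\le\sigma$ and $\Delta(t)\le\sigma$, then $|x-z|\le\varepsilon$ for as long as the field in use agrees with the periodic one within distance $\varepsilon$ of $z$. If it always does, then $x-z\to0$ almost surely on this event.*

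PROOF. We may suppose that the periodic field is used everywhere. For a suitable multiple $S$ of the period, every solution sufficiently near $z$ at least halves its distance from $z$ in time $S$. By (10), the distances $d_j=|x(t+jS)-z(t+jS)|$ satisfy

$$d_{j+1}\le d_j/2+C_S\Delta(t+jS)$$

while they are small. At intermediate times the distance is at most $C[d_j+\Delta(t+jS)]$. Both assertions follow. ∎

**LEMMA 2.** *Let $J$ be a real $d\times d$ matrix with $\det J>0$. There is a skew-symmetric $\Omega$ with $|\Omega|\le\pi$ such that $e^\Omega J$ has spectral radius $(\det J)^{1/d}$.*

PROOF. Let $J=O_1\Sigma O_2^{T}$ be a singular value decomposition. Let $\Pi$ permute the coordinates cyclically, with one sign chosen so that $\det\Pi=1$. Then $O=O_2\Pi O_1^{T}$ is a rotation, so $O=e^\Omega$ with $\Omega$ as stated. Moreover,

$$(OJ)^d=O_2(\Pi\Sigma)^dO_2^T=\pm(\det J)I.\qquad∎$$

**PROOF OF THEOREM 1.** We construct attracting periodic orbits that stay near $0$ except during short excursions. The trace condition allows their periods to grow while the derivatives of the field stay bounded. We distribute the probability among many such orbits, whose excursions occur at different times. Lemma 6 refines this distribution and recovers the probability that the noise has thrown off the orbits.

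Whatever $x_1$ may be, $x_2$ has a density and is independent of $\xi_2,\xi_3,\dots$. Convergence in probability is preserved by an absolutely continuous change of measure. After shifting the index, we may therefore assume that $x_1$ is standard normal. Then every $x_n$ has a density.

Put $h=-m$ and $B=-A$. The expanding and contracting subspaces of $B$ are both nontrivial. Write $x=u+v$ for the corresponding decomposition. Choose an inner product that makes the subspaces orthogonal and, for some $\lambda>0$, gives

$$\langle Bu,u\rangle\ge4\lambda|u|^2,\qquad \langle Bv,v\rangle\le-4\lambda|v|^2.$$

Let $\|x\|=\max(|u|,|v|)$ and $D_r=\{\|x\|\le r\}$. After multiplying the inner product by a large constant, we have

$$h(x)=Bx+g(x),\qquad |Dg|\le\lambda/10\ \text{ on }D_{11}.\tag{11}$$

Fix unit vectors $e$ in the expanding subspace and $e'$ in the contracting subspace.

**LEMMA 3.** *If every $m_n$ equals $m$ on $D_2$, then almost surely $x_n\notin D_2$ infinitely often.*

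PROOF. Fix a large $N$ and the errors $\xi_n$, $n\ge N$. Let $\delta_n$ be the difference of two solutions of (2) that remain in $D_2$ from time $N$ on. With $Q(x)=|u|^2-|v|^2$, (11) gives

$$Q(\delta_{n+1})\ge Q(\delta_n)+(7\lambda a_n-Ca_n^2)|\delta_n|^2\ge Q(\delta_n)+\lambda a_n|\delta_n|^2.$$

If $Q(\delta_N)>0$, then $Q(\delta_n)\to\infty$, which is impossible. Hence each translate of the expanding subspace contains at most one starting point whose path remains in $D_2$. These points form a null set. Since $x_N$ has a density and is independent of the errors that were fixed, the lemma follows. ∎

**LEMMA 4.** *For all large $T$, the equation $\dot z=h(z)$ has a solution $z_T=u+v$ on $[0,T]$ such that*

$$\|z_T(t)\|\le9e^{-\lambda\min(t,T-t)},\tag{12}$$

$$v(0)=8e',\quad|u(0)|\le\tfrac12,\qquad u(T)=8e,\quad|v(T)|\le\tfrac12.$$

*The derivative $J_T$ of the time-$T$ map at $z_T(0)$ satisfies $0<\det J_T\le C$, with $C$ independent of $T$.*

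PROOF. Let $g_u,g_v$ be the components of $g$, and consider the equations

$$v(t)=8e^{tB}e'+\int_0^te^{(t-s)B}g_v(z(s))\,ds,$$

$$u(t)=8e^{(t-T)B}e-\int_t^Te^{(t-s)B}g_u(z(s))\,ds.$$

Use the norm $\sup_t\|z(t)\|e^{\lambda\min(t,T-t)}$. The first terms have norm at most $8$. The integral terms vanish at $z=0$ and have Lipschitz constant at most $\sqrt2(\lambda/10)/(3\lambda)<1/20$. There is therefore a fixed point in the ball of radius $9$. Both $|u(0)|$ and $|v(T)|$ are at most $8e^{-4\lambda T}+9/20$. Finally, Liouville's formula and (12) give

$$\log\det J_T=\int_0^T\operatorname{div}h(z_T)\,dt\le-T\operatorname{tr}A+C\int_0^T|z_T|\,dt\le C.\qquad∎$$

We next describe the parts from which the field is assembled.

*The background.* For $|u|\ge\frac12$ let

$$U(x)=\sqrt{1+(|u|-30)^2}-\frac{\langle e,u\rangle}{|u|}+\sqrt{1+|v|^2},$$

and extend the part depending on $u$ smoothly to $|u|<\frac12$. The only critical points with $|u|\ge1$ are $\pm p$, where $p=30e$. Let $h_0=\psi h-(1-\psi)\nabla U$, where the smooth cutoff $\psi$ equals one on $D_{10}$ and vanishes off $D_{11}$. By (11),

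$$\begin{aligned}\langle h_0,u\rangle&\ge c|u|&&(1\le|u|\le25),\\ \langle h_0,u\rangle&\le-c|u|&&(|u|\ge35),\\ \langle h_0,v\rangle&\le-c|v|&&(|v|\ge1).\end{aligned}\tag{13}$$

*Splitters.* Let $|\theta|\le\frac15$, and write $x=p+(\theta+y)e'+x^\perp$ with $x^\perp\perp e'$. The splitter at $p$ replaces $h_0$ by

$$\sin(\pi y/2)\,e'-x^\perp$$

on $|x-p|\le4$, and is joined to $h_0$ by a fixed cutoff supported in $|x-p|<5$. It has two *sinks*, $p+(\theta\pm2)e'$. The splitter at $-p$ is defined in the same way, with its own $\theta$.

*Carriers.* Fix a smooth cutoff $\chi$ that equals one for $|x|\le\frac12$ and zero for $|x|\ge1$. A carrier with center $\zeta(t)$ and matrix $\Lambda$ changes a field $H$ into

$$[1-\chi(x-\zeta)]H+\chi(x-\zeta)[\dot\zeta+\Lambda(x-\zeta)].$$

It *touches* the process when $|x(t)-\zeta(t)|<1$. Carriers will operate only in the *slots* $[jG,jG+1)$, $j=0,1,\dots$, with at most one carrier in each slot.

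Choose $G\ge2$ so large that $9e^{-\lambda(G-1)}\le1$ and $c(G-1)\ge20$, with $c$ as in (13). By (10) and (13) there is a $\sigma_0>0$ such that the following hold whenever $\Delta(t)\le\sigma_0$ and no carrier touches the process during $[t,t')$:

(14a) if $|u(t)|\ge2$ and $t'\ge t+G-1$, then $|u(t')|\ge20$;

(14b) if $|u(t)|\ge20$, then $|u(t')|\ge19$;

(14c) if $|v(t)|\le11$, $t'\ge t+G-1$ and the splitters are off, then $|v(t')|<2$.

*Gates.* Let $q$ be a large integer and $T=qG-1$. A gate of order $q$ is a carrier that operates in the slots of one residue class modulo $q$. In each of them its center moves uniformly along the segment from $z_T(T)$ to $z_T(0)$. Its matrix is $\Omega-\gamma I$, where $\Omega$ is given by Lemma 2 for $J_T$. By Lemma 4 we can fix $\gamma$, **independently of $q$**, so that $e^{-\gamma}(\det J_T)^{1/d}\le\frac12$.

Following $z_T$ and then the center of the gate gives a periodic solution, which we call the *orbit* of the gate. The derivative of its period map is $e^{-\gamma}e^\Omega J_T$, so the orbit is attracting. The center satisfies $3.5\le\|\zeta\|\le8.5$, so the gate acts only where $2.5\le\|x\|\le9.5$. By (12), the orbit lies in $D_1$ during every slot outside its own residue class.

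*Deliveries.* A delivery is a carrier with $\Lambda=0$ that operates in a single slot. Its center moves at constant speed from one of the four sinks to $z_T(0)$. It goes parallel to $e$ until $|u|=20$, then parallel to $e'$ until $v=8e'$, and then straight to $z_T(0)$. This path has bounded length, satisfies $\|\zeta\|\ge8$, and stays at distance at least $4$ from the other sinks.

Every field assembled from these parts equals $h$ on $D_2$. Its values and its $x$-derivatives of each order have bounds that do not depend on the choices made. In particular, one $\sigma_0$ serves for all these fields. No splitter and no other carrier changes the field within distance $\frac12$ of the orbit of an operating gate.

**LEMMA 5.** *There is a $\sigma_1>0$ with the following property. Let the field be fixed before time $t_N$, and let $R$ be an event on which $|x_N-p|\le\frac1{10}$ and $\Delta(t_N)\le\sigma_1$. Suppose that from $t_N$ on the splitter at $p$ operates and the only carriers are gates. Then $\theta$ can be chosen so that, for each of its sinks, the process converges to that sink on a part of $R$ of probability $P(R)/2$. The same holds at $-p$.*

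PROOF. Consider the scalar recursion

$$y_{n+1}=y_n+a_n[\sin(\pi y_n/2)-\langle\xi_n,e'\rangle],\qquad n\ge N,\quad|y_N|\le1.$$

Suppose $\Delta(t_N)\le\sigma_1$, with $\sigma_1$ small. Then the increments are small and $y_n$ is increasing in $y_N$. By (10) and Lemma 1, a solution that enters $[\frac1{10},1]$ stays in $(0,3)$ and tends to $2$. The same holds with the signs reversed. At most one solution remains in $(-\frac1{10},\frac1{10})$, since differences there grow by a factor of at least $1+a_n$.

There is thus a threshold $y^*\in[-\frac1{10},\frac1{10}]$, depending only on $\xi_N,\xi_{N+1},\dots$, such that $y_n\to2$ if $y_N>y^*$ and $y_n\to-2$ if $y_N<y^*$. Put $y^*=0$ when $\Delta(t_N)>\sigma_1$.

The variable $\langle x_N,e'\rangle-y^*$ has no atoms, because $x_N$ has a density and is independent of $y^*$. On $R$ its absolute value is at most $\frac15$. Let $\theta$ be a median of its law on $R$. The component $x^\perp$ stays small and tends to zero. Hence on $R$ the process remains in $|x-p|<4$, where its $y$-coordinate obeys the scalar recursion. ∎

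A *plan* is a field assembled as above which, from some time on, consists of the background and $K$ gates of one order $q>K\ge1$, in distinct residue classes. Let $z_1,\dots,z_K$ be their orbits. The plan has *weight* $w$ if there are disjoint events $E_1,\dots,E_K$ such that

$$x(t)-z_i(t)\to0\ \text{ on }E_i,\qquad P(E_i)\le w,\qquad P\Big(\bigcup_iE_i\Big)\ge1-\frac w4.\tag{15}$$

**LEMMA 6.** *Let $H$ be a plan of weight $w$, and let $0<\varepsilon\le\frac12$. There are arbitrarily large times $s$ for which there is a plan $H'$ of weight $2w/3$, equal to $H$ before $s$, whose process $x'$ satisfies*

$$P\{|x'(t)|>2r\}\le C(r)\,w\qquad(t\ge s,\ r\ge\varepsilon).\tag{16}$$

*The constant $C(r)$ does not depend on the plans or on $\varepsilon$.*

PROOF. Throughout, $x$ denotes the process of the unchanged plan $H$. We first show that almost surely one of the following holds from some time on.

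(A) $|u(t)|\ge20$.

(B) $|u(t)|<20$, and the process is touched in infinitely many slots. It lies in $D_2$ throughout each slot in which it is not touched. At the first touch in any slot, $|u|\ge2$.

If $|u|$ reaches $20$ at a sufficiently late time, then (14b) keeps the process away from the gates, and (14a) gives (A). Suppose that it does not. By (10) and (13), eventually $|v|\le11$. By (14c), $|v|<2$ in each late slot up to and including the first touch. At that touch $\|x\|\ge2.5$, so $|u|\ge2$. In a slot without a touch we must have $|u|<2$, by (14a). If there were only finitely many touches, the same reasoning would confine the process eventually to $D_2$, contrary to Lemma 3. This proves the alternative.

We shall change the field finitely many times. On at most $1+5K$ occasions we discard an event whose probability can be made as small as we please by waiting. We keep the total discarded probability below $w/6$. All statements below concern the outcomes that remain.

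Choose a large multiple $s$ of $G$. After a first discard, $\Delta(s)\le\sigma_0$, one of (A) and (B) holds from time $s$ on, and $|x(t)-z_i(t)|\le\varepsilon$ on $E_i$ for all $t\ge s$.

Some residue class modulo $q$ is unused by $H$. It contains $4K+1$ classes modulo $q'=(4K+1)q$. Reserve $4K$ of these for new gates of order $q'$. We now perform rounds $i=1,\dots,K$, each consisting of three operations.

*Closing an old gate.* Choose a multiple $s_i$ of $G$ later than all previous changes, with $s_1=s$. Remove the $i$th old gate from time $s_i$ on. Let $\tau_i$ be the infimum of the times $t\ge s_i$ at which that gate touches the **unchanged** process $x$. Let $R_i$ be the event that (B) holds, $\tau_i<\infty$, and $\tau_j=\infty$ for all $j<i$. Include the outcomes of type (A) in $R_1$.

For an outcome of type (B), the changed process agrees with $x$ until a removed gate would have touched it. Indeed, $x$ stays away from the splitters, and it lies in $D_2$ during all reserved slots. On the type (B) part of $R_i$, therefore, the changed process has $|u|\ge2$ at time $\tau_i$, in a slot that is now empty. By (14a) and (14b), it reaches $|u|\ge20$ by the next slot and then stays in $|u|\ge19$. For type (A) it is there already.

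On $|u|\ge19$ the field defined so far is $-\nabla U$, and the process is bounded by (10) and (13). A bounded path that follows the gradient flow of a $C^\infty$ function in the sense of (10) has a connected set of critical points as its limit set. This follows from [2, Theorem 5.7 and Proposition 6.4] and Sard's theorem. Thus, if no further change were made, the process would tend to $p$ or $-p$ on $R_i$.

*Splitting.* Choose $N$ so large that, after a discard, $\Delta(t_N)\le\sigma_1$ and the changed process at time $t_N$ is within $\frac1{10}$ of $p$ or $-p$ on $R_i$. Switch on both splitters, with parameters given by Lemma 5. This divides $R_i$ into four events, each of probability at most $P(R_i)/2$. On each of them the process tends to a specified sink.

*Opening new gates.* Treat the four sinks in turn, assigning a fresh reserved residue class to each. In a late slot of that class, run a delivery from the sink to $z_T(0)$, where $T=q'G-1$. Operate the new gate in all later slots of the class.

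By (10), if the slot is late enough and we make a discard, the process is as close as we wish to $z_T(0)$ at the end of the delivery. Lemma 1 then keeps it within $\varepsilon$ of the new orbit and makes the distance tend to zero. With the same discard, the processes at the other sinks stay within $\frac12$ of those sinks and are unaffected. After the fourth delivery, switch off the splitters. This ends round $i$.

Later rounds do not disturb the new orbits. Every remaining outcome belongs to some $R_i$, since a path of type (B) is touched infinitely often by some old gate. On $E_j$ the unchanged process is touched after $s$ by gate $j$ and by no other. Hence the remaining part of $E_j$ lies in $R_j$, and (15) gives $P(R_i)\le5w/4$.

Each of the $4K$ new events thus has probability at most $5w/8\le2w/3$. Their union has probability at least $1-w/6$. The final field $H'$ is therefore a plan of weight $2w/3$.

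To prove (16), let $s_i\le t<s_{i+1}$, where $s_{K+1}=\infty$. Set aside $R_i$, the complement of $\bigcup_jE_j$, and the discarded outcomes. Their total probability is at most $2w$. Every other outcome belongs to an event, of probability at most $w$, on which $x'(t)$ is within $\varepsilon$ of one specified old or new orbit.

By (12), an orbit can have norm greater than $r$ at time $t$ only if one of its slots is within $\lambda^{-1}\log^+(13/r)$ of $t$. Different orbits have different slots. The number of such orbits is therefore bounded in terms of $r$, $\lambda$ and $G$. This proves (16). ∎

**COMPLETION OF THE PROOF OF THEOREM 1.** A plan with one gate has weight $4$, as we see by taking $E_1$ empty. Apply Lemma 6 repeatedly, with $\varepsilon=1/(k+1)$ at the $k$th application and with times $s^{(k)}\uparrow\infty$. The plans agree eventually on each bounded time interval. Let $H$ be their limit, and define $m_n$ by (8). This sequence is admissible and has the stated bounds.

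On $[s^{(k)},s^{(k+1)})$ its process coincides with that of the $k$th new plan. For fixed $r>0$ and large $k$, (16) gives

$$P\{|x(t)|>2r\}\le4\,C(r)(2/3)^{k-1}$$

throughout this interval. Thus $x_n\to0$ in probability. By Lemma 3, $P\{x_n\to0\}=0$. ∎

**PROOF OF THEOREM 2.** Choose $N\ge2$ so that $a_n\sup_x|Dm_n(x)|\le\frac12$ for $n\ge N$, and fix the errors $\xi_n$, $n\ge N$. The map $x_N\mapsto x_n$ is injective and $C^1$. Let $J_n$ be its Jacobian determinant, and put

$$S_n=\sum_{N\le k<n}a_kI_{\{x_k\in V\}}.$$

We have $\log\det(I-a_kDm_k)=-a_k\operatorname{div}m_k+O(a_k^2)$ and $\sum_{k<n}a_k^2=o(t_n)$. Hence, uniformly in the starting point,

$$\log J_n\ge(M+b)S_n-Mt_n-o(t_n).$$

Fix $\beta>M/(M+b)$. For large $n$, the inequality $S_n>\beta t_n$ implies $J_n\ge e^{ct_n}$. By a change of variables, the starting points for which $x_n\in V$ and $S_n>\beta t_n$ form a set of volume at most $e^{-ct_n}\operatorname{vol}V$. Since $\sum a_ne^{-ct_n}<\infty$, the sum

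$$Z=\sum_{n\ge N}a_nI_{\{x_n\in V,\ S_n>\beta t_n\}}$$

is finite for Lebesgue almost every starting point. By (3b), it is finite almost surely.

Let $l$ be the last index in $[N,n]$ with $S_l\le\beta t_l$. Then $S_n\le\beta t_l+a_l+Z$, so $\limsup S_n/t_n\le\beta$. Now let $\beta$ decrease to $M/(M+b)$. ∎

**PROOF OF THEOREM 3.** Write $x=(u,v)$ and

$$F(x)=uv+\phi(u^2+v^2).$$

Here $\phi$ is smooth and convex and vanishes near $0$, while $\phi'$ takes the value $\frac12$ exactly once and equals $1$ eventually. Then $F\to\infty$ at infinity. Its critical points are $0$ and two minima, and $\{F=0\}$ is a figure eight.

Let $\psi$ be a cutoff that equals one near $0$ and is supported where $F=uv$. Put

$$Z=\psi\,x/2+(1-\psi)F\nabla F/k,$$

where $k$ is smooth and positive and equals $|\nabla F|^2$ near $\{F=0\}\cap\operatorname{supp}(1-\psi)$. With $\kappa=\mu-\lambda$, let

$$h=\tfrac12(\lambda+\mu)(F_v,-F_u)-\kappa Z.$$

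Multiply $h$ by a positive function, equal to one on a large disc, so as to make it bounded and Lipschitz, with constant $L$ say. Take $m=-h$ and $\alpha_0=1/(7L)$, and let $\Phi_t$ be the flow of $h$.

Near $0$ the flow is $\dot u=\lambda u$, $\dot v=-\mu v$. Near the figure eight, $\dot F=-\kappa F$. Off the figure eight and the two minima, $|F|$ decreases strictly. Thus all but five orbits approach the figure eight without lying on it.

Such an orbit enters a small fixed square about $0$ at times $\tau_1<\tau_2<\cdots$. Let $\ell_j$ be the value of $-\log|F|$ at $\tau_j$. For large $j$, $\ell_j-\kappa\tau_j$ is constant. The passage through the square takes time $\ell_j/\lambda$ plus a constant, and the return time is a smooth function of the exit point. With $\rho=\mu/\lambda>1$, it follows that

$$\ell_{j+1}=f(\ell_j),\qquad f(\ell)=\rho\ell+O(1),\qquad f'(\ell)\to\rho\quad(\ell\to\infty).$$

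Here $f$ is one of four functions, according to the quadrant of entry, and each quadrant determines the next. Consequently

$$\tau_j=W\rho^j+O(1)\tag{17}$$

for some $W>0$ depending on the initial point. If two orbits have the same $W$ and eventually the same quadrants, their values of $\ell_j$ differ by a bounded amount. Since $f$ expands distances, these values are eventually equal, and the orbits coincide. So each value of $W$ belongs to only finitely many orbits.

We return to the process. The series $\sum n^{1/3}a_n\xi_n$ converges almost surely, so summation by parts gives $\Delta(t_n)=O(n^{-1/3})$. Equivalently, $\Delta(t)=O(e^{-t/(3\alpha)})$. By (10), $|x(j+1)-\Phi_1x(j)|\le C\Delta(j)$. Since $L<1/(3\alpha)$, summing a geometric series shows that $Y=\lim_j\Phi_{-j}x(j)$ exists and that

$$|x_n-\Phi_{t_n}Y|=O(n^{-1/3})\quad\text{almost surely.}\tag{18}$$

The density of $x_2$ is bounded. The map $x\mapsto x+a_kh(x)$ is injective with Jacobian at least $(1-a_kL)^2$, and convolution does not increase the supremum of a density. Hence the density of $x_n$ is at most $Cn^{2/7}$.

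Let $\Gamma$ be an orbit segment of finite duration. The curves $\Phi_t\Gamma$ have bounded length, so

$$P\{\operatorname{dist}(x_n,\Phi_{t_n}\Gamma)\le n^{-3/10}\}\le Cn^{2/7-3/10}\to0.$$

By (18), $P\{Y\in\Gamma\}=0$. Thus $Y$ lies on any given orbit with probability zero. It follows that $W=W(Y)$ is defined almost surely and has no atoms.

Fix $\varepsilon>0$. For large $t$, the inequality $|\Phi_tY|>\varepsilon$ requires $t$ to be within a bounded distance of some $\tau_j$. By (17), $\log W$ must then be within $o(1)$ of $\log t$ modulo $\log\rho$. A law without atoms on a circle gives uniformly small mass to short arcs, so $P\{|\Phi_tY|>\varepsilon\}\to0$. By (18), $x_n\to0$ in probability. Since $\Phi_tY$ leaves the square infinitely often, $P\{x_n\to0\}=0$. ∎

## 5. Remarks on sharpness

Part (i) of the Corollary uses a regression function that is fixed near the root. Theorem 2 of [7] asserts the same implication on the line with $m_n$ varying near the root, and with errors dominated by an integrable variable. The following example, based on the tail imbalance discussed in Section 5 of [7], shows that this is too much.

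Let $X_n\ge0$ be i.i.d., with $EX_1=1$ and $EX_1\log^+X_1=\infty$. Put $\beta_n=EX_1I_{\{X_1>n\}}$. Then $\sum\beta_n/n=\infty$, while almost surely $X_n\le n$ eventually. In (1) take $a_n=1/n$, and divide the indices into cycles. The $j$th cycle has three parts.

1. At its first index, $y_n$ is independent of the past. It takes each of the values $\pm1$ with probability $1/(2j)$, and is otherwise $0$.
2. Next, $y_n=(X_nI_{\{X_n>n\}}-\beta_n)I_{\{x_n>0\}}$, until the sum of $\beta_n/n$ over this part reaches $1$.
3. Finally, $y_n=\max(-1,\min(1,nx_n))$, until the sum of $1/n$ over this part reaches $4$.

The regression functions vanish in the first two parts, and the errors are bounded by $X_n+1$. Conditions (3)–(6), (8) and (10) of [7] all hold.

After the last $n$ with $X_n>n$, each cycle adds at most $3$ to $|x_n|$ and then either removes at least $4$ or returns to $0$. So all late cycles begin at $0$, and the process leaves $0$ only if the first observation of the cycle is nonzero. Hence $P\{x_n\ne0\}\to0$. But that observation equals $-1$ in infinitely many cycles, so $\limsup x_n\ge1$ almost surely. The proof indicated in [7] follows that of its Lemma 4, which uses condition (7) or (9) of that paper. Neither is among the hypotheses of its Theorem 2. Theorem 1 of [7] is unaffected.

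The uniform bound (6b) cannot be dropped from part (iii) of the Corollary. Once the root is known to be a saddle, the proof of Theorem 1 uses the trace only to keep $\gamma$ bounded. If $\gamma$ may depend on the order of the gate, and $\sigma_0,\sigma_1$ on the plan, the same proof gives smooth $m_n$ satisfying (6a) and convergence in probability to any hyperbolic saddle.

Theorem 1 uses the freedom, present in the model of [7], to vary $m_n$ with $n$ away from the root, and the resulting functions have other zeros. Theorem 3 removes the dependence on $n$ only in the plane, for positive trace and small gains. We do not know whether one fixed smooth regression function suffices for every hyperbolic $A$ with $\operatorname{tr}A\ge0$.

## REFERENCES

[1] ARNOLD, L., CRAUEL, H. and WIHSTUTZ, V. (1983). Stabilization of linear systems by noise. *SIAM J. Control Optim.* **21** 451–461.

[2] BENAÏM, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII. Lecture Notes in Math.* **1709** 1–68. Springer, Berlin.

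[3] BONATTI, C., DÍAZ, L. J. and PUJALS, E. R. (2003). A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. *Ann. of Math.* **158** 355–418.

[4] BRANDIÈRE, O. and DUFLO, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* **32** 395–427.

[5] FORT, J.-C. and PAGÈS, G. (1999). Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM J. Control Optim.* **37** 1456–1482.

[6] GAUNERSDORFER, A. (1992). Time averages for heteroclinic attractors. *SIAM J. Appl. Math.* **52** 1476–1489.

[7] GOODSELL, C. A. and HANSON, D. L. (1976). Almost sure convergence for the Robbins–Monro process. *Ann. Probab.* **4** 890–901.

[8] KUSHNER, H. J. and CLARK, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, New York.

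[9] MEERKOV, S. M. (1980). Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* **25** 755–762.

[10] PEMANTLE, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18** 698–712.

[11] QIU, J., MA, B., MILZAREK, A. and ZHANG, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.

[12] RAIMOND, O. and TARRÈS, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

[13] ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[14] RUELLE, D. (1996). Positivity of entropy production in nonequilibrium statistical mechanics. *J. Statist. Phys.* **85** 1–23.

[15] ZIYIN, L., LI, B., GALANTI, T. and UEDA, M. (2023). Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.
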